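# The Price of Folding Resource Constraints into the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with limited resources can be modeled by a constrained Markov decision problem, or by a larger unconstrained one whose states keep track of the resources. We ask how large the second model must be when there are $K$ expected-cost constraints and each budget may be overrun by a factor $\beta$. We allow any finite transient model that is built before the rewards are known and whose rewards depend linearly on the original ones. We show that a factor $(\beta/(\beta-1))^{O(K)}$ always suffices, on top of a polynomial in the size, lifetime and cost range of the problem. For large overruns, we give a problem with polynomially many actions that requires size $\exp(\Omega(K/(\beta\ln 2\beta)))$. For small overruns $\beta=1+\varepsilon$, we show, using exponentially large problems, that a factor $(1/\varepsilon)^{\Omega(K)}$ is necessary whichever polynomial is allowed. The exponent of the worst-case factor is thus determined up to a constant for bounded $\beta$, and up to $O(\ln\beta)$ for large $\beta$.

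## 1 Introduction

Dolgov and Durfee [4] describe two ways of modeling an agent that consumes resources. One is to add linear execution constraints to a Markov decision problem (MDP). The other is to fold the resource usage into the state description, so that unconstrained methods apply. They set the second aside, in part because tracking several resources makes the state space explode.

That objection concerns one particular encoding, and there are reasons to hope for a better one. The constraints bound only expectations, so a counter can be replaced by a short random summary with the same mean. The new process may also sample, repeat or reorder parts of the old one. Finally, a designer may tolerate some overrun of the budgets. In this paper we ask how much of the explosion survives all of these devices.

Earlier lower bounds concern related models. Fiorini and Pashkovich [5] show that uncapacitated flow formulations, which correspond to deterministic transitions, need exponential size for bipartite matching. Jerrum and Snir [9] prove exact lower bounds for $(\max,+)$ circuits, and Jukna and Seiwert [10] prove approximate ones. Closest to our work, Hertrich and Stargalla [8] prove exponential lower bounds for exact computation by such circuits with scalar multiplication, which correspond to acyclic MDPs. The bounds of Hertrich and Loho [7] also cover approximation, but they rest on extension complexity, which is small for our problems. To our knowledge, none of this work gives the dependence on the number of constraints and the overrun.

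The contribution of this paper is that dependence, for models with cycles and arbitrary real transition probabilities. The main results are the two lower bounds, Theorems 2 and 3. The first implies that a model of polynomial size may have to overrun the budgets by a factor $\Omega(K/\ln^2K)$. Simply pooling all resources into one already achieves $O(K)$. The second rules out any bound of the form $f(K)\cdot\mathrm{poly}(\text{size},1/\varepsilon)$.

Section 2 introduces the model, and section 3 gives the construction. Sections 4 and 5 treat large and small overruns, respectively.

## 2 The Model

### 2.1 Constrained Problems

All MDPs are finite and *transient*. The probabilities of leaving a state may sum to less than one, the remainder being the probability of termination. Every policy has a finite expected lifetime from every state. The *size* of an MDP is its number of state-action pairs.

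The occupancy measure $x$ of a policy lists the expected number of executions of each pair. We use the following standard facts [1, 11].

- The occupancy measures of all policies, including history-dependent ones, form a polytope.
- Each of its points is attained by a stationary policy, and each vertex by a deterministic one.
- The optimal value function is the least solution of the Bellman inequalities.

A constrained MDP (CMDP) of size $m$ has cost vectors $c^1,\dots,c^K\in\mathbb R^m_{\ge0}$ and budgets $q^k>0$. Let $\mathcal X(q)$ be the set of occupancy measures with $c^k\cdot x\le q^k$ for all $k$. We assume it is nonempty.

Let $T$ be the largest expected lifetime over all states and policies. Let $L\ge1$ bound the expected total cost of each resource $k$, divided by $q^k$, over all states and policies.

### 2.2 Foldings

Consider a second, unconstrained MDP in which each pair $(s,a)$ carries a *payoff* $\varphi_{sa}\in\mathbb R^m$, of any sign. Let $\mathcal Q$ be the polytope of expected total payoffs of its policies. We call this MDP a **$\beta$-folding** of the CMDP if

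$$\mathcal X(q)\subseteq\mathcal Q\subseteq\mathcal X(\beta q).\tag{1}$$

Given rewards $r\in\mathbb R^m$, we give the pair $(s,a)$ the reward $r\cdot\varphi_{sa}$ and write $V_s(r)$ for the optimal value from $s$. By (1), solving this unconstrained problem yields a policy for the original one. That policy earns at least the constrained optimum and overruns no budget by more than a factor $\beta$.

The folding must serve all reward vectors. Constructions that depend on the rewards, such as pricing by optimal Lagrange multipliers, are outside the model. So are constructions that add penalty terms to the rewards, such as [17].

### 2.3 Example

Suppose an agent makes one choice between working, at cost 1, and resting, at no cost. Its budget is $1/2$. Let a fair coin decide whether it enters a state where both actions are available or a state where it must rest. This is a 1-folding of size 3, and it contains no counter.

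### 2.4 Simple Foldings

Call a folding *simple* if it has a single start state $s_0$, every action has at most two successors, and every payoff is nonnegative with at most one nonzero coordinate. The following lemma adapts normal forms from [5, 7].

**Lemma 1** *A folding of size $N$ can be replaced by a simple one with the same $\mathcal Q$ and at most $(N+m+1)^2$ states.*

**Proof:** Add a state $s_0$ whose only action has zero payoff and leads to the initial distribution. Put $z_{s_0}=0$. For every other state $s$, let $z_s$ be the coordinatewise minimum of the expected total payoffs from $s$.

Replace $\varphi_{sa}$ by $\varphi_{sa}+\sum_tp^a_{st}z_t-z_s$. The added terms telescope, so $\mathcal Q$ is unchanged. The new payoffs are nonnegative: at $s_0$ because $\mathcal Q\subseteq\mathbb R^m_{\ge0}$, and elsewhere by the Bellman inequalities.

Finally, expand each of the $N+1$ actions into a chain of at most $m+N$ auxiliary states. The chain pays out one coordinate at a time and then selects the successor by binary chance moves. ■

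## 3 Constructing Foldings

### 3.1 One Resource

For one resource we use the familiar device of passing a rounded allowance to each successor [3, 12].

**Lemma 2** *A CMDP with one constraint has a 2-folding of size $(2mTL)^{O(1)}$.*

**Proof:** Scale the budget to 1. Begin with a chance move that selects one of $R=\lceil2L\rceil$ copies of the problem uniformly. Break all transitions into binary chance moves through cost-free auxiliary states. An original pair pays its unit vector, and an auxiliary pair pays nothing. The resulting size and lifetime $T'$ are polynomial in $m,T,L$.

Let $\eta=1/(2T'+2)$, and add to the state an allowance $y\in\eta\mathbb Z\cap[0,L+2]$. Its initial value is $3/2$, rounded up to this grid. An action of cost $c$ with successor probabilities $p_1,p_2$ now also names allowances $y_1,y_2$ for its successors, subject to

$$c+p_1y_1+p_2y_2\le y+\eta.\tag{2}$$

Repeatedly delete states that have no action, together with the actions that can lead to them. Summing (2) in expectation shows that every policy costs at most $3/2+\eta+\eta T'=2$.

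Conversely, a vertex of $\mathcal X(q)$ is a mixture of two deterministic policies. Round its mixing weight down and up to multiples of $1/R$. The vertex lies between the two resulting points, and each costs at most $1+L/R\le3/2$.

Each of these points is attained by a deterministic policy on the $R$ copies. That policy satisfies (2) if it gives every successor its expected remaining cost, rounded up to the grid. The states it uses are therefore never deleted. Since $\mathcal Q$ is convex, it contains $\mathcal X(q)$. ■

### 3.2 Many Resources

Applying Lemma 2 to each resource in turn would be far too expensive. Instead, we reduce to one resource by means of virtual queues [13], fed by rare random tokens.

**Theorem 1** *There is a constant $C$ such that every CMDP with $K$ constraints has, for every $\beta>1$, a $\beta$-folding of size at most*
$$(2mTL)^C\Big(\frac{\beta}{\beta-1}\Big)^{CK}.$$

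**Proof:** Scale all budgets to 1, and let $g=\max(1,\lfloor\beta/2\rfloor)$. Divide the resources into $t=\lceil K/g\rceil$ groups of at most $g$, and replace each group by its average. It suffices to fold these $t$ constraints with overrun $\min(\beta,2)\le\beta/g$. Put

$$\varepsilon=\frac{\min(\beta-1,1)}{20},\qquad B=\Big\lceil\frac{t^2L}{\varepsilon}\Big\rceil,\qquad U=t\Big\lceil\frac2{\varepsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{2UB}\varepsilon\Big\rceil .$$

The new process has $t$ queues, initially empty, which together hold at most $U$ tokens. It runs for $R$ rounds, each beginning with a fair coin.

- On tails, it selects at most one queue, each with probability $(1+\varepsilon)/B$, and removes a token from it if there is one.
- On heads, it runs one episode of the original problem. A pair $(i,a)$ pays $2/R$ times its unit vector. It also produces at most one token, which has type $k$ with probability $c^k_{ia}/B$. The first token of the episode joins its queue if there is room. All other tokens are *lost*.

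The only cost of the new process is a fine of $2B/R$ per lost token.

The expected payoff $x$ of any policy is an average of $R$ occupancy measures, so it is itself one. The policy produces $R(c^k\cdot x)/(2B)$ tokens of type $k$ in expectation. Each is removed, left in a queue, or lost. Hence

$$c^k\cdot x\le1+2\varepsilon+\text{expected fine}.\tag{3}$$

Now take a stationary policy with $x\in\mathcal X(q)$ and use it in every episode. The expected number of tokens after the first is at most $(t/B)(tL/B)\le\varepsilon/B$ per episode.

The first token has type $k$ with some probability $a_k\le1/B$. Between rounds, the vector $u$ of queue lengths is a reversible Markov chain with weights $w(u)=\prod_k(a_kB/(1+\varepsilon))^{u_k}$. It starts at $0$, and $w(0)=1$, so at any time it equals $u$ with probability at most $w(u)$. The queues are therefore full with probability at most

$$\binom{U+t}{t}(1+\varepsilon)^{-U}\le\Big(e\,(2\varepsilon^{-2}+2)\,e^{-1/\varepsilon}\Big)^t\le(\varepsilon/2)^t\le\varepsilon/t.$$

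This loses at most another $\varepsilon/B$ tokens per episode. Thus $x$ is attained with an expected fine of at most $2\varepsilon$.

Apply Lemma 2 to the new process with budget $2\varepsilon$, and compose the two payoff maps. The result attains all of $\mathcal X(q)$, and by (3) its costs are at most $1+6\varepsilon\le\min(\beta,2)$.

There are $\binom{U+t}t=(1/\varepsilon)^{O(t)}$ queue vectors, so the size is $(2mTL)^{O(1)}(1/\varepsilon)^{O(t)}$. For $\beta<2$ we have $t=K$. For $\beta\ge2$ we have $\varepsilon=1/20$ and $t\le4K/\beta+1$, while $\ln(\beta/(\beta-1))\ge1/\beta$. Both cases give the stated bound. ■

## 4 Large Overruns

When $\beta$ is large, Theorem 1 saves states only by pooling resources. We now show that little more can be done.

### 4.1 A Hard Problem

Let $K$ be large, and put $d=2\lceil5\log_2K\rceil$, $U=2^d$ and $M=U^3$. The problem has one state, a free noop, and $M$ other actions. Every action terminates the process.

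Each of the $M$ actions is assigned a tuple in $[K]^d$. Its cost for resource $k$ is the number of times $k$ appears in the tuple. All budgets are $6d/K$, so $T=1$ and we may take $L=K$.

Given a threshold $h$, a set $b\subseteq[K]$ *hits* a tuple, or its action, if at least $h$ of the $d$ entries lie in $b$. We choose the tuples to have two properties.

**(P1)** For at least half of the $K$-element sets $\sigma\subseteq[M]$, the uniform distribution on $\sigma$ is within budget.

**(P2)** For every $h\le d$, if a list of $dU$ sets leaves at most a $2/U$ fraction of $[K]^d$ unhit, then it leaves fewer than $12U^2$ actions unhit.

Independent uniform tuples have both properties with probability tending to one. Indeed, a binomial variable $X$ satisfies $\Pr(X\ge y)\le2^{-y}$ whenever $y\ge6\,\mathbb EX$. A fixed $\sigma$ is therefore over budget with probability at most $K2^{-6d}$, and Markov's inequality gives (P1). A fixed list violates (P2) with probability at most $2^{-12U^2}$, and there are only $d\,2^{KdU}$ choices of threshold and list.

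Given $1\le\beta\le K$, put

$$h=\Big\lfloor\frac d{2\log_2(400\beta)}\Big\rfloor,\qquad t=\frac dh,\qquad p=\frac1{100\beta t}.$$

Then $1\le h\le d/2$ and $p=\Theta(1/(\beta\ln2\beta))$. Since $\log_2(400\beta t)\le t$, we also have

$$(p/4)^h\ge1/U.\tag{4}$$

Let $\nu$ be the law of a set $b$ that contains each resource independently with probability $p$. For a measure $\lambda\le\nu$ of total mass $|\lambda|$, call an action *thin* if the sets hitting it have $\lambda$-measure less than $|\lambda|/(24U^2)$.

**Lemma 3** *If $|\lambda|\ge4Ue^{-pK/128}$, then fewer than $12U^2\le M/K^8$ actions are thin.*

**Proof:** Suppose $12U^2$ actions are thin, and let $\mathcal A$ be the family of sets that hit none of them. Then $\nu(\mathcal A)\ge|\lambda|/2\ge2Ue^{-pK/128}$.

Consider any family $\mathcal A'$ with $\nu(\mathcal A')\ge2e^{-pK/128}$. Call $k$ *rare* if $\nu(k\in b\mid\mathcal A')<p/4$, and let $W$ be the set of rare resources. By Markov's inequality, at least half of the measure of $\mathcal A'$ has $|b\cap W|\le p|W|/2$. By Chernoff's bound, this event has $\nu$-measure at most $e^{-p|W|/8}$. Hence $|W|\le K/16$.

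Now read a uniformly random tuple one entry at a time, starting with $\mathcal A'=\mathcal A$. Whenever an entry is not rare, restrict $\mathcal A'$ to the sets containing it. Stop after $h$ restrictions.

By (4), the measure of $\mathcal A'$ stays at least $\nu(\mathcal A)/U$. Each entry is therefore rare with conditional probability at most $1/16$. The procedure fails to make $h$ restrictions with probability at most $2^d16^{-d/2}=1/U$.

So all but a $1/U$ fraction of tuples are hit with probability at least $1/U$ by a sample from $\nu(\cdot\mid\mathcal A)$. A list of $dU$ independent samples leaves an expected fraction of at most $1/U+e^{-d}\le2/U$ unhit. Every such list leaves our $12U^2$ actions unhit, which contradicts (P2). ■

### 4.2 Complexity

**Theorem 2** *There is a constant $c>0$ such that, for all large $K$ and all $\beta\ge1$, every $\beta$-folding of the problem of section 4.1 has size at least*
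$$\exp\Big(\frac{cK}{\beta\ln2\beta}\Big).$$

**Proof:** We compare two families of rewards. The first consists of the indicators $\mathbf 1_\sigma$ of the sets in (P1), which have value at least 1. The second consists of the indicators $w_b$ of the actions hit by $b$. Since $w_b\le\frac1h\sum_{k\in b}c^k$, the inclusion $\mathcal Q\subseteq\mathcal X(\beta q)$ gives, in a simple folding,

$$V_{s_0}(w_b)\le6\beta t|b|/K\le0.18\qquad\text{if }|b|\le3pK.\tag{5}$$

Playing two such families against each other through small sets of inputs is the plan of Razborov's method [15] and of its real-valued version [14]. Here a linear program takes the place of their closure operation. The argument proceeds as follows:

1. For each state and each small set of actions, define a surrogate value from the rewards $w_b$.
2. Find one $\sigma$ and, for each state, a small subset of $\sigma$ that needs no further enlargement.
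3. Show that the chosen surrogate values satisfy the Bellman inequalities for $\mathbf 1_\sigma/4$.

Since $\mathcal X(q)$ has dimension $M$, the size $N$ of the folding is at least $M$. We may therefore assume $\beta\le K$. Make the folding simple, with $n\le16N^2$ states, and put $\ell=\lfloor pK/(2200d)\rfloor$. We show that $n>K^{\ell/2}/4$ whenever $\ell\ge1$. Together with $N\ge M$, this gives $\ln N=\Omega((\ell+1)\ln K)=\Omega(pK)$, as required.

Suppose, then, that $\ell\ge1$ and $n\le K^{\ell/2}/4$.

*Step 1.* A *label* is a pair $(s,F)$ of a state and a set $F\subseteq[M]$ with $|F|\le\ell$. There are at most $U^{4\ell}/4$ labels. Put $\mu=U^{-5\ell}$, and choose nonnegative measures $\nu_{sF}$ that solve

$$\min\sum_{s,F,b}\nu_{sF}(b)V_s(w_b)\ \left|\ \begin{array}{ll}\sum_b\nu_{sF}(b)=\mu&\text{for all }(s,F),\\[2pt] \sum_b\nu_{sF}(b)\big(w_b(a)-\tfrac14\big)\ge0&\text{for all }(s,F),\ a\in F,\\[2pt] \sum_{s,F}\nu_{sF}(b)\le\nu(b)&\text{for all }b.\end{array}\right.$$

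A random set hits all of $F$ with probability at least $p^{h\ell}\ge U^{-\ell}$. Hence $\nu_{sF}=\mu\,\nu(\cdot\mid b\text{ hits all of }F)$ is feasible.

Duality gives numbers $\theta_{sF}$, prices $\pi(b)\ge0$, and vectors $e_{sF}\ge0$ supported on $F$, such that

$$V_s(w_b)+\pi(b)\ge\theta_{sF}+e_{sF}\cdot(w_b-\tfrac14\mathbf 1)\qquad\text{for all }b.\tag{6}$$

By complementary slackness, (6) is an equality on the support of $\nu_{sF}$, and its last term has mean zero under $\nu_{sF}$. Also, $\pi(b)=0$ whenever the capacity $\nu(b)$ is not exhausted.

Fix $h$ entries of each action in $F$, at most $h\ell\le pK$ resources in all. The sets that contain these resources and at most $2pK$ others have measure at least $U^{-\ell}/2$. This exceeds the total mass of all labels, so one such set has price zero. Applying (5) and (6) to it gives

$$\theta_{s_0F}\le0.18\qquad\text{for every }F.\tag{7}$$

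*Step 2.* Split $\nu_{sF}$ into at most $2^\ell$ classes, according to which actions of $F$ are hit. The *weight* of a class is its mass divided by $\mu$. A class is *heavy* if its weight is at least $2^{-\ell}/4$. The heavy classes have total weight at least $3/4$.

Given a heavy class and a sequence of $j\le2\ell+1$ actions, process the actions in order. If an action is thin for the current measure, *skip* it. Otherwise, restrict the measure to the sets that hit it.

The mass stays at least $U^{-15\ell}\ge4Ue^{-pK/128}$, so Lemma 3 applies throughout. The fraction of sequences in $[M]^j$ with at least $j/4$ skips is therefore at most $2^j(K^{-8})^{j/4}=(2/K^2)^j$.

Call a sequence of $1\le j\le2\ell+1$ distinct actions outside $F$ an *obstruction* for $(s,F)$ if the weighted sum of its numbers of skips, over the heavy classes, is at least $j/2$. An obstruction has at least $j/4$ skips in classes of total weight at least $1/4$. Hence a label has at most $4(2M/K^2)^j\le(8M/K^2)^j$ obstructions of length $j$.

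Let $\sigma$ be a uniformly random $K$-element subset of $[M]$. For each state $s$, start with $F=\emptyset$. While $|F|\le\ell$ and $\sigma$ contains an obstruction for $(s,F)$, add its actions to $F$.

For a fixed $s$, at most $2^J(8M/K^2)^J$ successions of obstructions have total length $J$. Each lies in $\sigma$ with probability at most $(K/M)^J$. So $|F|$ exceeds $\ell$ with probability at most $\sum_{J>\ell}(16/K)^J\le K^{-\ell/2}$.

By a union bound over the states and (P1), we can fix a $\sigma$ that is within budget and for which every state $s$ ends with a set $F_s\subseteq\sigma$ of size at most $\ell$. Then $\sigma$ contains no obstruction for $(s,F_s)$. Write $\nu_s,\theta_s,e_s$ for the quantities of this label.

*Step 3.* Take an action at $s$ with payoff $\varphi$ and successors $s_1,s_2$, reached with probabilities $p_1,p_2$. Let $\varphi_\sigma$ be $\varphi$ with its coordinates outside $\sigma$ set to zero, and put

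$$e=\varphi_\sigma+p_1e_{s_1}+p_2e_{s_2}.$$

This vector is nonnegative and is supported on at most $2\ell+1$ actions of $\sigma$. For $b$ in the support of $\nu_s$, the Bellman inequality, (6), and $p_1+p_2\le1$ give

$$\begin{aligned}\theta_s+e_s\cdot(w_b-\tfrac14\mathbf 1)&=V_s(w_b)+\pi(b)\\&\ge\varphi_\sigma\cdot w_b+\textstyle\sum_ip_i\big(V_{s_i}(w_b)+\pi(b)\big)\\&\ge\tfrac14\,\varphi\cdot\mathbf 1_\sigma+\textstyle\sum_ip_i\theta_{s_i}+e\cdot(w_b-\tfrac14\mathbf 1).\end{aligned}\tag{8}$$

List the support of $e$ outside $F_s$ in order of decreasing $e$. Draw a class of $\nu_s$ according to its weight. If the class is heavy, process the list as in Step 2 and take any $b$ in the support of the final measure. Otherwise take any $b$ in the support of the class.

The hits of this random $b$ on $F_s$ have the same law as under $\nu_s/\mu$. So the left side of (8) has mean $\theta_s$, and the coordinates in $F_s$ contribute a nonnegative mean to the last term.

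No prefix of the list is an obstruction. The expected number of hits among its first $j$ actions is thus at least $3j/4-j/2=j/4$, for every $j$. Summation by parts shows that the listed coordinates also contribute a nonnegative mean. Therefore

$$\theta_s\ge\tfrac14\,\varphi\cdot\mathbf 1_\sigma+p_1\theta_{s_1}+p_2\theta_{s_2}.$$

This holds for every action, so $\theta_{s_0}\ge V_{s_0}(\mathbf 1_\sigma)/4\ge1/4$, which contradicts (7). ■

For every fixed $\beta>1$, however large, the smallest $\beta$-folding of this problem therefore has size $2^{\Theta(K)}$. Polynomial size forces $\beta=\Omega(K/\ln^2K)$, and Theorem 1 achieves it with $\beta=K/\ln K$.

## 5 Small Overruns

The bound of Theorem 2 stops growing as $\beta$ approaches 1, so this range needs a different argument. We show that in an accurate folding the unused budget is nearly a martingale, and that many functions of it inherit this property. In a small folding, we then assemble these functions into one that must nevertheless fall from 1 to 0.

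### 5.1 Drift

Consider a finite transient Markov chain that starts at $s_0$, and regard termination as a move to a state $\dagger$. Let $n_s$ be the expected number of visits to $s\ne\dagger$. For a real function $f$ on the states, define

$$\Delta f(s)=f(s)-\mathbb E[f(\text{next state})\mid s],\qquad\|f\|=\sum_sn_s|\Delta f(s)|.$$

This is a seminorm. Since $\sum_sn_s\Delta f(s)=f(s_0)-f(\dagger)$, we have $|f(s_0)-f(\dagger)|\le\|f\|$.

The next lemma is an analogue of Hartman's theorem that differences of convex functions are closed under composition [6].

**Lemma 4** *If $\Phi$ is concave or convex, and 1-Lipschitz in each argument, then $\|\Phi(f_1,\dots,f_j)\|\le3\sum_i\|f_i\|$.*

**Proof:** Let $\Phi$ be concave, and put $\Sigma=\sum_i\|f_i\|$. Write $f'$ for the vector $f$ at the next state. Then

$$\Delta\Phi(f)=\big[\Phi(f)-\Phi(\mathbb Ef')\big]+\big[\Phi(\mathbb Ef')-\mathbb E\Phi(f')\big].$$

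Sum with the weights $n_s$. The absolute values of the first bracket total at most $\Sigma$. The left side totals $\Phi(f(s_0))-\Phi(f(\dagger))\le\Sigma$. The second bracket is nonnegative, so it totals at most $2\Sigma$. ■

### 5.2 Recovering a Hidden Coordinate

For $\delta>0$, let $Y_\delta$ be the set of multiples of $1/\lceil1/\delta\rceil$ in $[0,1]$.

**Lemma 5** *There are constants $\delta_0,C_0>0$ with the following property. Let $d\ge4$ and $\delta\le\delta_0$, and let $X\subset\mathbb R^d\times\mathbb R$ have at most $\delta^{-d/6}$ points. Then there are $z\in Y_\delta^d$ and $G:\mathbb R^d\to\mathbb R$ such that:*

*(a) $G(u+jz)=j$ for every $(u,j)\in X$;*

*(b) on any chain, if $\|D_1\|,\dots,\|D_d\|\le\varepsilon$, then $\|G(D_1,\dots,D_d)\|\le C_0\varepsilon/\delta^3$.*

**Proof:** We use two published results.

- Given $n$ distinct points $x_t\in\mathbb R^{d+1}$, there are numbers $\psi_t$ such that each polytope $C_t=\{\gamma\in[0,1]^{d+1}:t\text{ maximizes }\psi_t-\gamma\cdot x_t\}$ has volume $1/n$ [2].
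- If a convex body in $\mathbb R^{k}$ has its centroid at the origin, the product of its volume and that of its polar is at most the squared volume of the unit ball, and hence at most $(2\pi e/k)^k$. This is the Blaschke–Santaló inequality [16].

Apply the first result to the $n=|X|$ points $x_t=(u_t,d\,j_t)$. Let $\bar\gamma_t$ be the centroid of $C_t$, and define

$$\Psi(x)=\min_{\gamma\in[0,1]^{d+1}}\max_t\big[\psi_t+\gamma\cdot(x-x_t)\big],\qquad\Psi^+(x)=\min_t\big[\psi_t+\bar\gamma_t\cdot(x-x_t)\big].$$

Both functions are concave and 1-Lipschitz in each argument. Moreover, $\Psi(x_t)=\psi_t$, and every $\gamma\in C_t$ is a supergradient of $\Psi$ at $x_t$.

Put $g_t(y)=\max_{\gamma\in C_t}(\bar\gamma_t-\gamma)\cdot y$ and $\Theta=\Psi^+-\Psi$. It follows that

$$\Theta(x)\ge\min_tg_t(x-x_t)\ge0,\qquad\Theta(x_t)=0.\tag{9}$$

*The choice of $z$.* Write $v=(-z,d)$. We claim that some $z\in Y_\delta^d$ satisfies

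$$g_t(x_s-x_t+\theta v)\ge\tfrac12\delta d\,|\theta|\qquad\text{for all }s,t\text{ and all }\theta\in\mathbb R.\tag{10}$$

Each $g_t$ is 1-Lipschitz in the $\ell_1$ norm. It therefore suffices to find $z\in[0,1]^d$ satisfying (10) without the factor $\frac12$, and then to round it.

The body $\mathcal B_t=\{g_t\le1\}$ is the polar of $\bar\gamma_t-C_t$. It contains the $\ell_1$ unit ball, and by the second result its volume is at most $n(\pi e)^{d+1}$ times the volume of that ball. Take a maximal 1-separated subset of $\mathcal B_t$. The balls of radius $\frac12$ around its points have disjoint interiors and lie in $\frac32\mathcal B_t$. Hence $\mathcal B_t$ is covered by at most $n(3\pi e)^{d+1}\le26^{d+1}n$ unit balls.

If $z$ fails for $s,t,\theta$, then $(x_s-x_t)/|\theta|\pm v\in\delta d\,\mathcal B_t$. So $z$ is within $\ell_1$ distance $\delta d$ of one of at most $2\cdot26^{d+1}n^3$ fixed lines in $\mathbb R^d$.

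The points of the cube that are this close to a given line are covered by $4/\delta$ balls of radius $2\delta d$. Each has volume $(4\delta d)^d/d!\le(11\delta)^d$. The failing $z$ thus have volume at most

$$208\cdot286^d\,\delta^{d-1}n^3\le208\,(286\,\delta^{1/4})^d,$$

which is less than 1 for small $\delta_0$. This proves the claim.

*The function $G$.* Put $\kappa=\delta d/4$. For $\tau\in\kappa\mathbb Z\cap[-d,d]$, let

$$F_\tau(D)=\sup_{j\in\mathbb R}\big[\Psi((D,0)+jv)-\tau j\big].$$

This function is either infinite everywhere, or concave and 1-Lipschitz in each argument. For those $\tau$ with $F_\tau$ and $F_{\tau+\kappa}$ both finite, define

$$J_\tau=\frac{F_\tau-F_{\tau+\kappa}}\kappa,\qquad E_\tau(D)=\frac2{\delta d}\,\Theta\big((D,0)+J_\tau(D)v\big),\qquad G=\min_\tau\,(J_\tau+E_\tau).$$

Take $D=u_s+j_sz$, so that $(D,0)+jv=x_s+(j-j_s)v$. By (9) and (10), $E_\tau\ge|J_\tau-j_s|$ for every $\tau$. Hence $G(D)\ge j_s$.

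By (10) with $t=s$, the interval $\{\gamma\cdot v:\gamma\in C_s\}\subseteq[-d,d]$ has length at least $2\kappa$. It contains consecutive grid values $\tau$ and $\tau+\kappa$. For both of them, the supremum defining $F$ is attained at $j=j_s$. For this $\tau$ we get $J_\tau=j_s$ and $E_\tau=0$, which proves (a).

For (b), Lemma 4 gives in turn $\|F_\tau(D)\|\le3d\varepsilon$, then $\|J_\tau(D)\|\le24\varepsilon/\delta$, and then $\|E_\tau(D)\|=O(\varepsilon/\delta^2)$. The last step uses the fact that $v$ has $\ell_1$ norm at most $2d$. The minimum defining $G$ has $O(1/\delta)$ terms, so one more application of Lemma 4 gives (b). ■

### 5.3 Complexity

**Theorem 3** *For every integer $A\ge1$ there is $c_A>0$ with the following property. For all $K\ge1/c_A$ and $0<\varepsilon\le c_A$, there is an acyclic CMDP with deterministic transitions, $K$ constraints, $T\le2K$ and $L\le2$, whose $(1+\varepsilon)$-foldings all have size at least*
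$$m^A\,(1/\varepsilon)^{c_AK}.$$
*The size $m$ of this CMDP is itself $(1/\varepsilon)^{\Theta_A(K)}$.*

**Proof:** Put

$$J=13A,\qquad Z=9J+1,\qquad d=\Big\lfloor K\Big/\tbinom Z2\Big\rfloor,\qquad\delta=\varepsilon^{1/4},\qquad W=\lceil\delta^{-d/(6J)}\rceil.$$

*The problem.* An episode has $H=Z(Z-1)d\le2K$ steps, divided into $Z$ consecutive *zones* of equal length. Each pair of zones $i<l$ owns $d$ resources. Each of these resources is assigned one step in zone $i$ and one in zone $l$, so that every step has exactly one resource. Leftover resources are unused, and all budgets are 1.

At step $h$ the agent chooses a label $w\in[W]$ and a number $y\in Y_\delta$. It moves to the state $(h,w)$, or terminates if $h=H$. It pays $y$ units of the step's resource if this is that resource's first step, and $1-y$ units otherwise. For large $K$,

$$m\le2KW^2|Y_\delta|\le\delta^{-d/(2J)}.$$

Take a simple $(1+\varepsilon)$-folding with $n$ states. We show that $n+1>\delta^{-d/6}$. By Lemma 1, any such folding then has size at least $\delta^{-d/12}-m-2\ge\delta^{-d/13}\ge m^A\varepsilon^{-d/104}$, as required.

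Suppose instead that $n+1\le\delta^{-d/6}$. Let $\rho_s(h)$ be the value at $s$ of the reward that pays 1 for every action of step $h$, and let $C_s(k)=V_s(c^k)$. Both are zero at $\dagger$.

We say that $s$ has a *jump* at $h$ if $\rho_s(h)\ne\rho_s(h+1)$. Zone $i$ is *clean* at $s$ if $\rho_s$ is constant on it, and we then write $\rho_s[i]$ for the constant.

*A trajectory with few jumps.* For each pair $i<l$, consider the states, including $\dagger$, at which both zones are clean. Each gives a point

$$(u,j)=\Big(\big(C_s(k)-\rho_s[l]\big)_k,\ \ \rho_s[l]-\rho_s[i]\Big),\tag{11}$$

where $k$ ranges over the resources of the pair. Lemma 5 supplies a function $G$ for this set of points, and a number $z_k$ for each of these resources.

For any labels $w_1,\dots,w_H$, consider the trajectory that uses these labels and chooses $y=z_k$ at both steps of resource $k$. It spends exactly 1 of each resource in use. Its occupancy measure lies in $\mathcal Q$ and is a vertex of the original occupancy polytope, so it is a vertex of $\mathcal Q$. Some deterministic policy of the folding attains it.

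Let $s$ be a state reached by that policy. Since payoffs are nonnegative, the expected future payoff from $s$ is supported on the trajectory. If a reward vector has the same value at every point of $\mathcal Q$, then the policy is optimal for it from $s_0$, and hence from $s$. (Compare [5, Lemma 4].)

We apply this observation twice. First, the future payoff on the $h$-th pair of the trajectory equals $\rho_s(h)$. Second, consider the reward that pays $+1$ for entering $(h,w)$ and $-1$ for leaving it. Its value at $s$ is $\rho_s(h)-\rho_s(h+1)$ if $w=w_h$, and zero otherwise. Thus a state with a jump at $h$ determines $w_h$.

A state with at least $J$ jumps is therefore reached for at most a $W^{-J}$ fraction of the label sequences. Since $n<W^J$, we can fix labels for which every reached state has fewer than $J$ jumps. From now on, we work with the Markov chain of the corresponding policy on its reached states.

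*Differences between zones.* Let $D_k(s)$ be $C_s(k)$ minus the expected future cost of this policy for resource $k$. The Bellman inequality gives $\Delta D_k\ge0$, so $\|D_k\|=D_k(s_0)\le\varepsilon$.

If $k$ belongs to the zones $i<l$ and both are clean at $s$, that future cost is $\rho_s[i]z_k+\rho_s[l](1-z_k)$. On the resources of this pair we therefore have $D(s)=u+jz$, with $(u,j)$ as in (11).

Lemma 5 now gives functions $G_{il}=-G_{li}$ on the chain, with $G_{ii}=0$, such that

$$\|G_{il}\|\le C_0\varepsilon/\delta^3,\qquad G_{il}(s)=\rho_s[i]-\rho_s[l]\ \text{ if }i\text{ and }l\text{ are clean at }s.\tag{12}$$

*A common level.* Let $S$ range over the sets of $6J+1$ zones. Any three such sets have a common element. Write $i_S=\min S$, and define the following functions on the chain:

$$\eta_S=\max_{i,l,l'\in S}|G_{il}+G_{ll'}+G_{l'i}|,\qquad o(S,S')=G_{i_S\,l}+G_{l\,i_{S'}}\ \text{ with }l=\min(S\cap S').$$

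Replacing $l$ by another element of $S\cap S'$ changes $o(S,S')$ by at most $\eta_S+\eta_{S'}$. Using an element common to three sets, we obtain

$$|o(S,S')+o(S',S'')+o(S'',S)|\le2(\eta_S+\eta_{S'}+\eta_{S''}).$$

Triangulate any cycle of sets from its member with the least $\eta$. This shows that the sum of $o$ around the cycle is at least $-6$ times the sum of $\eta$ over its members.

Hence, at every state, the arc lengths $o(S,S')+3(\eta_S+\eta_{S'})$ admit no negative cycle. Fix a set $S_0$, and let $B_S$ be the length of a shortest path from $S$ to $S_0$. It is a minimum over simple paths, whose number depends only on $A$. Lemma 4 and (12) give $\|B_S\|=O_A(\varepsilon/\delta^3)$.

Suppose all zones of $S$ and $S'$ are clean at $s$. By (12), the two arcs between them have the opposite lengths $\pm(\rho_s[i_S]-\rho_s[i_{S'}])$. So $B_S(s)-B_{S'}(s)=\rho_s[i_S]-\rho_s[i_{S'}]$, and

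$$\Lambda(s)=\rho_s[i_S]-B_S(s)$$

does not depend on which clean set $S$ is used.

A state and its at most two successors have at most $3(J-1)$ jumps in total, and the payoff of its action lies in at most one zone. Some $S$ is therefore clean at all of these states and avoids that zone. For this $S$, the level $\rho[i_S]$ has zero drift at $s$, so $\Delta\Lambda(s)=-\Delta B_S(s)$. Consequently

$$\|\Lambda\|\le\sum_S\|B_S\|=O_A(\varepsilon/\delta^3)=O_A(\varepsilon^{1/4}).$$

On the other hand, $\rho_{s_0}\equiv1$, $\rho_\dagger\equiv0$ and $B_{S_0}=0$. Thus $\|\Lambda\|\ge\Lambda(s_0)-\Lambda(\dagger)=1$, which is a contradiction for small $\varepsilon$. ■

Since $A$ is arbitrary, no fixed polynomial in $m$, $T$ and $L$ can absorb the factor $(1/\varepsilon)^{\Theta(K)}$ in Theorem 1.

## 6 Summary

We have asked how large an unconstrained problem must be to represent $K$ expected-cost constraints, for all rewards, with overrun $\beta$. Apart from polynomial factors, the logarithm of the worst-case size is as follows.

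| Overrun | Necessary | Sufficient |
|---|---|---|
| $\beta=1+\varepsilon\le2$ | $\Omega(K\ln(2/\varepsilon))$ | $O(K\ln(2/\varepsilon))$ |
| $\beta\ge2$ | $\Omega(K/(\beta\ln\beta))$ | $O(K/\beta)$ |

The explosion described by Dolgov and Durfee is thus a feature of every folding, and it persists even when very large overruns are tolerated. Two questions remain open: 1) whether the factor $\ln\beta$ between the bounds can be removed, and 2) whether Theorem 3 holds for problems whose size is polynomial in $K$ and $1/\varepsilon$.

## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[2] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

[3] C. Boutilier and T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. In *UAI*, 2016.

[4] D. A. Dolgov and E. H. Durfee. Constructing optimal policies for agents with constrained architectures. University of Michigan, 2003.

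[5] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. arXiv:1306.3119, 2013.

[6] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.

[7] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

[8] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[9] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[10] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. arXiv:2012.12831, 2020.

[11] L. Kallenberg. *Linear Programming and Finite Markovian Control Problems*. Mathematisch Centrum, 1983.

[12] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *NeurIPS*, 2024.

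[13] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62(3):981–998, 1997.

[15] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31:354–357, 1985.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[17] K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
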